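# Robust Branch-Cut-and-Price with Few-Row Cuts Can Be Exponentially Weaker than One Round of Subset-Row Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A column generation algorithm is called robust when it cuts and branches on arc variables only, so that its pricing problem keeps its structure. We prove that this restriction can have an exponential cost. We construct ship scheduling instances with $N$ ships, each having at most 16 schedules, in which $O(N)$ three-row subset-row cuts close the whole gap at the root. A robust algorithm needs $2^{N^{1/6-o(1)}}$ nodes and cuts to prove optimality. This holds with arbitrary two-way disjunctions and arbitrary cuts, provided that each cut is derived from a bounded number of aggregated rows. If rank-1 cuts on four rows are used at the root, four schedules per ship suffice. We also characterize the space-time graphs that permit the separation, and extend the lower bound to pricing graphs with additional states. Finally, we transfer the separation to capacitated vehicle routing, for a class of robust cuts that includes split cuts and rounded capacity inequalities.

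*Key words:* Column Generation, Branch & Cut, Subset-Row Cuts, Lower Bounds, Vehicle Routing.

## 1. Introduction

Column generation and cutting planes are the main tools for solving large routing and scheduling problems exactly. Felici, Gentile and Rinaldi [7], working on the distribution of oil products by ship, were among the first to show how the two can be used together. An inequality on the arc variables can be rewritten on the schedule variables, and its dual price then changes only the arc costs of the pricing problem. They also noted that arc cuts which prove optimality still do so after the rewriting. This leaves open whether anything is lost by deriving all the cuts in the arc space.

Two kinds of cuts have since been distinguished:

- *Robust* cuts, so named in [20], are linear in the arc variables. They are the basis of the vehicle routing algorithm of [9].
- *Non-robust* cuts are derived on the schedule variables and add states to the pricing problem. The best known are the subset-row cuts of [16].

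Non-robust cuts have been very effective in computations, and much work seeks their strength at a lower cost. In [19] robust cuts are taken from a graph expanded by the vehicle load. In [18] the memory of the cuts is limited, and in [14] the cuts use resources already present in the pricing problem. The translation of cuts between formulations is studied in [6] and [24]. We know of no earlier proof that non-robust cuts can shorten the search superpolynomially.

In this paper we give such a proof. Our robust algorithms may branch on any two-way disjunction, and may add any cut implied by integrality, the schedules and $q$ aggregated rows. For fixed $q$ the results are the following.

a) There are instances with $\Theta(n^2)$ ships, linear bound 1 and optimum $n$, in which one round of subset-row cuts gives the bound $n$. A robust algorithm needs size $2^{n^{1/3-o(1)}}$ to do the same. For fixed $0<\delta<1/2$, it needs size $2^{n^{2\delta/3-o(1)}}$ merely to exceed the bound $n^{1/2+\delta}$.

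b) With rank-1 cuts on at most four rows, the separation can be realized on every space-time graph in which paths can merge and then split again. On all other graphs every cut is robust.

c) For a constant number of ships with long schedules, an exponential lower bound remains when every inequality may use its own time-ordered expansion of the graphs, with up to $2^{n^{1/6}}$ states per ship.

d) The separation holds for capacitated vehicle routing on a non-complete graph. Here the robust cuts may use the linear relaxation and the integrality of the edge variables, but not the exact integer hulls of knapsack constraints.

Some limit on the derivation of cuts is unavoidable, because "cost $\ge n$" is itself a valid robust inequality. On our instances it could be obtained by lifting the whole formulation as in [23]. The limit we impose admits split cuts and all the cut families of [7].

Exponential lower bounds for cutting planes were proved in [21] and [13]. They were extended to split cuts in [5], to semantic inferences in [8], and to general branching in [11]. Cutting planes were separated from low-degree algebraic reasoning in [12], and matching was used to compare linear programs with monotone circuits in [17]. Our lower bound builds on this line of work. Section 4.1 recasts the binary search arguments of [11] and [15] in the language of triangles of [10]. Section 4.2 adapts the matching sunflower argument of [3] to real thresholds and to small vertex covers.

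In Section 2 we describe the model and state the main theorem. In Section 3 we construct the instances and solve them at the root. In Section 4 we prove the lower bound. Section 5 contains results (b) and (c), and Section 6 the application to vehicle routing. Logarithms are in base 2.

## 2. Model Description

### 2.1. The Arc Formulation and the Schedule Formulation

Each ship $\sigma$ follows a *schedule*, that is, a source-sink path in its own acyclic space-time graph. Each cargo is carried on certain arcs, and must be carried either at most once or exactly once. This is the model of [7] with ship-specific graphs, one unit of each commodity, and violation variables fixed at zero.

Except in Section 5.1, each graph is a series of *switches*. A switch is a choice between two parallel paths, so a ship with $k$ switches has $2^k$ schedules. We represent a switch by a variable $\xi\in\{0,1\}$. Its *literals* $\xi$ and $1-\xi$ are the flows on the two paths. Thus the arc variables and the vector $y$ of all switches are affine functions of each other.

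A cargo gives a *row*, which requires a sum of literals of different ships to be at most 1 or equal to 1. The *Arc Formulation* minimizes a linear cost over the binary vectors $y$ that satisfy the rows.

The *Schedule Formulation* has a binary variable $x_s$ for each schedule $s$, and the constraint $\sum_{s\in S_\sigma}x_s=1$ for the set $S_\sigma$ of schedules of each ship. For a function $F$ of the switches of $\sigma$ we write
$$[F]_\sigma=\sum_{s\in S_\sigma}F(s)\,x_s .$$
Each literal $\ell$ in the cost and in the rows is replaced by $[\ell]_\sigma$. The linear relaxation of this formulation is the *master*.

An inequality on $x$ is *robust* if it comes from a linear inequality on $y$ by this substitution. Let $a_{is}$ be the coefficient of $x_s$ in row $i$. The *rank-1 cut* with multipliers $u_i\ge0$ is
$$\sum_s\Big\lfloor\sum_i u_ia_{is}\Big\rfloor x_s\le\Big\lfloor\sum_i u_i\Big\rfloor .$$
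By a *subset-row cut* we always mean the case of three rows with multipliers $1/2$.

### 2.2. Branch & Cut certificates

Let $Z$ be the set of binary vectors $y$ that satisfy the equality rows. A point of $Z$ selects one schedule per ship, so any inequality on $x$ can be evaluated at it.

**Definition 2.1.** *Let $q\ge2$. A* $q$-certificate for the bound $\kappa$ *is a rooted binary tree with a list of inequalities at each node. An inequality is* available *if it is a row, or is the inequality "cost $\le\kappa$", or is listed earlier on the path from the root. We require that:*

*a) each list other than that of the root begins with a branching inequality, and every point of $Z$ satisfies the branching inequality of at least one of any two siblings;*

*b) for every other listed inequality there are at most $q$ available inequalities that imply it on $Z$;*

*c) the list of each leaf ends with $0\le-1$.*

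*The* size *$L$ is the number of listed inequalities. The certificate is* robust *if all of them are robust.*

A certificate shows that the optimum exceeds $\kappa$. Its coefficients are unrestricted, and the implications in (b) need not be efficiently checkable.

Nonnegative combinations can be formed two inequalities at a time. When a node is pruned, the dual solution of its master gives a combination that no choice of schedules satisfies. Therefore a run with $\nu$ nodes and cuts, in which each cut is derived from at most $q$ aggregated rows, gives a certificate of size polynomial in $\nu$, $q$ and the size of the instance.

The value $q=2$ covers Gomory cuts and all split cuts. It also covers the cuts of [7]. Lifted cover and compatibility cover inequalities follow from one aggregated row and the schedules. A nested knapsack inequality on $k+1$ rows follows from the one on the first $k$ rows together with the last row.

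Throughout the paper $n$ is sufficiently large, $1\le\kappa<n$, and
$$\Delta=\left(\frac{\kappa^2}{n\log^2n}\right)^{1/3}.$$
The constants hidden in asymptotic notation are absolute.

**Theorem 2.1.** *There are instances $I_n$ and $I'_n$ with $\Theta(n^2)$ ships and rows, costs in $\{0,1\}$, master value $1$ and optimum $n$, such that:*

*a) each ship of $I_n$ has at most $4$ schedules, and $O(n^2)$ rank-1 cuts on at most four rows each raise the master value to $n$;*

*b) each ship of $I'_n$ has at most $16$ schedules, and $O(n^2)$ subset-row cuts raise the master value to $n$;*

*c) for both instances, every robust $q$-certificate for the bound $\kappa$ satisfies*
$$q+\log L=\Omega(\Delta/\log n).$$

Taking $\kappa=n-1$ and $\kappa=n^{1/2+\delta}$ gives result (a) of the Introduction. All subset-row cuts can be enumerated in polynomial time, so part (b) requires no knowledge of the construction.

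## 3. The instances and their solution at the root

### 3.1. A matching and its cover

Let $V$ and $E$ be the vertices and the edges of $K_{n,n}$, and let $e(v,1),\dots,e(v,n)$ be the edges at $v$. We use two groups of binary variables:

- the *first group* contains $m_e$ for $e\in E$, and $p_{v,k}$ for $v\in V$ and $1\le k<n$;
- the *second group* contains $c_v$ for $v\in V$, and $d_{e,u},d_{e,v},d_{e,0}$ for $e=uv\in E$.

With the constants $p_{v,0}=0$ and $p_{v,n}=1$, we minimize $\sum_v c_v$ subject to
$$p_{v,k-1}+m_{e(v,k)}+(1-p_{v,k})=1\qquad v\in V,\ 1\le k\le n,\tag{1}$$
$$d_{e,u}+d_{e,v}+d_{e,0}=1\qquad e=uv\in E,\tag{2}$$
$$d_{e,v}+(1-c_v)\le1\qquad e\in E,\ v\in e,\tag{3}$$
$$m_e+d_{e,0}\le1\qquad e\in E.\tag{4}$$
After zero terms are dropped, each constraint has two or three literals.

By (1), $m$ is a perfect matching. By (2)–(4), each of its edges has an endpoint with $c_v=1$. Hence the optimum is $n$.

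The linear relaxation implies $\sum_e m_e=n$ and $c_u+c_v\ge m_{uv}$. Summing the latter over $E$ shows that its value is at least 1. The value 1 is attained by $m_e=1/n$, $p_{v,k}=k/n$, $c_v=d_{e,v}=1/(2n)$ and $d_{e,0}=1-1/n$.

### 3.2. Product inequalities

Each switch of our instances is a copy of one of these variables, and no ship has two copies of the same variable. As the last step of each construction we list the copies of each variable, and join consecutive copies $\xi,\xi'$ by the row $\xi+(1-\xi')=1$. In the master, the value $[\ell]$ of a literal is then independent of the ship. We write $\ell^\sigma$ for the copy of $\ell$ on ship $\sigma$.

The following gadget lets a rank-1 cut multiply a constraint by a literal, as in the reformulation of [23]. It is related to the consistency cuts of [4].

**Proposition 3.1.** *Let $r\ge2$, and let $\ell_1,\dots,\ell_r,t$ be literals. Let $\sigma_1,\dots,\sigma_r$ be distinct ships, where $\sigma_i$ has copies of $\ell_i$ and $t$. Add a ship $\sigma_0$ whose only switch is a copy of the variable of $t$, and add the rows*
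$$\sum_{i=1}^r\ell_i^{\sigma_i}\le1\quad(\text{or }=1),\qquad\qquad t^{\sigma_i}+(1-t^{\sigma_0})=1\quad(1\le i\le r).$$
*Then a rank-1 cut on these $r+1$ rows is equivalent, in the master, to*
$$\sum_{i=1}^r[\ell_i\,t]_{\sigma_i}\le[t].\tag{5}$$
*For $r=2$ it is a subset-row cut.*

*Proof:* Give multiplier $(r-1)/r$ to the first row and $1/r$ to each of the others. The right hand side is $\lfloor(2r-1)/r\rfloor=1$. A schedule of $\sigma_i$ has coefficient $\lfloor((r-1)\ell_i+t)/r\rfloor=\ell_it$. A schedule of $\sigma_0$ has coefficient $1-t$. □

**Example 3.1.** Consider a ship with two switches $\ell$ and $t$. Putting weight $1/2$ on the schedules $00$ and $11$ gives the same arc flows as putting it on $01$ and $10$. The value $[\ell t]$ is $1/2$ in the first case and $0$ in the second. No robust inequality distinguishes the two solutions. □

### 3.3. The two fleets

We use the following products:

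- each constraint (1) times $c_v$;
- each constraint (2) times $1-m_e$;
- each constraint (3) and (4) times $m_e$.

The instance $I_n$ has one ship for each set of variables that are multiplied together, with one switch per variable. These sets are $\{p_{v,k},c_v\}$, $\{m_e,c_v\}$, $\{m_e,d_{e,v}\}$, $\{m_e,d_{e,0}\}$ and $\{m_e\}$, where $v\in e$. For each product we add the gadget of Proposition 3.1 on the corresponding ships. Its first row has the same sense as the constraint being multiplied.

The instance $I'_n$ has further gadgets. For each product of a three-literal constraint $\ell_1+\ell_2+\ell_3=1$ by $t$, with ships $\sigma_1,\sigma_2,\sigma_3$, we add a ship $\tau$ with copies of all four variables. We then add these gadgets with $r=2$:

i) for each $i<j$, the product of $\ell_i+\ell_j\le1$ by $\ell_j$, on $\tau$ and on a new ship whose only switch is a copy of the variable of $\ell_j$;

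ii) for each $i$, the product of $\ell_i+(1-\ell_i)\le1$ by $t$, on $\sigma_i$ and on $\tau$.

Both instances have $\Theta(n^2)$ ships and rows, and each ship meets $O(1)$ rows. When copies are identified, the rows are (1)–(4) together with identities and consequences of (1)–(2). So the master value is 1 and the optimum is $n$.

*Proof of Theorem 2.1 (a) and (b):* Consider a solution of the master of $I_n$ that satisfies the inequalities (5). Below, each bracket containing two variables refers to the ship of that pair.

The products of (1) give $[m_{e(v,k)}c_v]\le[p_{v,k}c_v]-[p_{v,k-1}c_v]$. Summing over $k$, we get
$$\sum_{e\ni v}[m_ec_v]\le[c_v].$$
The product of (2), subtracted from (2) itself, gives
$$[m_e]\le[m_ed_{e,u}]+[m_ed_{e,v}]+[m_ed_{e,0}].$$
The products of (3) and (4) give $[m_ed_{e,v}]\le[m_ec_v]$ and $[m_ed_{e,0}]\le0$. Therefore
$$n=\sum_e[m_e]\le\sum_e\sum_{v\in e}[m_ec_v]\le\sum_v[c_v],$$
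which proves (a).

For (b) it suffices to recover the inequalities (5) with $r=3$ from cuts with $r=2$. The gadgets (i) give $[\ell_i\ell_j]_\tau\le0$. Hence every schedule of $\tau$ with positive weight has at most one $\ell_i$ equal to 1, and $\sum_i[\ell_it]_\tau\le[t]$. The gadgets (ii) give $[\ell_it]_{\sigma_i}\le[\ell_it]_\tau$. Together these imply (5). □

## 4. The lower bound

Let $\mathcal M$ be the set of perfect matchings of $K_{n,n}$. Let $\mathcal C$ be the family of subsets of $V$ of size at most $\kappa$, and put $P=\mathcal M\times\mathcal C$. With $(M,C)\in P$ we associate a vector $y(M,C)$, in which all copies of a variable are equal:

- $m$ is the incidence vector of $M$, and $p$ is determined by (1);
- $c$ is the incidence vector of $C$;
- for each edge $e$ exactly one variable in (2) equals 1: it is $d_{e,v}$ for the first endpoint $v$ of $e$ that lies in $C$, or $d_{e,0}$ if there is none.

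The first group depends only on $M$, and the second only on $C$. The vector $y(M,C)$ belongs to $Z$ and has cost at most $\kappa$. It satisfies every row except possibly those of type (4). The row (4) of the edge $e$ is violated exactly on
$$R_e=\{M: e\in M\}\times\{C: e\cap C=\emptyset\}.$$
We write $\mathcal R=\{R_e:e\in E\}$.

### 4.1. From certificates to derivations

A *rectangle* is a product subset of $P$. A *triangle* is a set $\{(M,C):f(M)>g(C)\}$, where $f$ and $g$ are real functions. Since $P$ is finite, rectangles and complements of triangles are triangles. So is the intersection of a triangle with a rectangle.

**Definition 4.1.** *Let $\mathcal F$ be a nonempty family of triangles. A* derivation *of $W$ from $\mathcal F$ is a sequence of triangles $T_1,\dots,T_s=W$, each contained in the union of two sets that are members of $\mathcal F$ or earlier terms. Its* pattern *records, for each term, which members or which earlier positions are used.*

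Let $h=\lceil\log(|\mathcal M|+1)\rceil\le n^2$.

**Proposition 4.1.** *Let $W$ be a triangle. Suppose that all rectangles contained in $W$ have derivations from $\mathcal F$ with a common pattern of length $s$. Then $W$ has a derivation of length at most $2hs$, whose pattern depends only on the given one.*

*Proof:* Let $W=\{f>g\}$. Replace each value $\theta$ of $f$ or $g$ by the number of matchings $M$ with $f(M)\le\theta$. This preserves $W$ and turns both functions into integers of $h$ bits.

Let $f_j$ and $g_j$ be the numbers formed by the first $j$ bits, and put $U_j=\{f_j>g_j\}$. Then $U_0=\emptyset$ and $U_h=W$. We derive $U_j$ from $\mathcal F$ and $U_{j-1}$ in at most $2s$ steps.

The set $U_j$ is the union of $U_{j-1}$ and the rectangles $R^\pi=\{f_j=\pi1\}\times\{g_j=\pi0\}$, where $\pi$ ranges over the strings of $j-1$ bits. These rectangles lie in $W$. For any triangles $T^\pi\subseteq R^\pi$, the set
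$$U_{j-1}\cup\bigcup_\pi T^\pi\tag{6}$$
is a triangle. Indeed, we can compare $f_{j-1}(M)$ with $g_{j-1}(C)$ first, and break a tie at $\pi$ by small multiples of the functions that define $T^\pi$.

Take the derivation $T^\pi_1,\dots,T^\pi_s$ of each $R^\pi$, and intersect its terms with $R^\pi$. Let $T_i$ be the set (6) formed from the $T_i^\pi$. Then $T_s=U_j$.

If step $i$ of the pattern uses an earlier position, the same step is valid for $T_i$, since the earlier term contains $U_{j-1}$. Otherwise it uses two members $F,F'\in\mathcal F$. In that case we first insert the set (6) formed from the triangles $F\cap R^\pi$. This set lies in $U_{j-1}\cup F$, and its union with $F'$ contains $T_i$. □

**Proposition 4.2.** *Let $W$ be a triangle.*

*a) If $W$ is covered by triangles $F_1,\dots,F_q$, with $q\ge2$, then it has a derivation from them of length at most $(4h)^{q-2}$.*

*b) If $P$ has a derivation of length $s$ from $\mathcal F\cup\mathcal G$, and $W$ is disjoint from every member of $\mathcal G$, then $W$ has a derivation from $\mathcal F$ of length at most $2hs$.*

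*Proof:* We prove (a) by induction, with a pattern that depends only on $q$. The case $q=2$ takes one step. For $q>2$ and a rectangle $R\subseteq W$, the triangle $R\setminus F_q$ is covered by $F_1,\dots,F_{q-1}$. We derive it by induction and obtain $R$ in one more step. Proposition 4.1 then gives length at most $2h((4h)^{q-3}+1)\le(4h)^{q-2}$.

For (b), intersect the given derivation with a rectangle $R\subseteq W$. Since $R$ misses the members of $\mathcal G$, all references to them can be replaced by references to a fixed member of $\mathcal F$. The resulting pattern does not depend on $R$, so Proposition 4.1 applies. □

We say that an inequality has *order at most $D$* if $\mathcal M$ can be split into at most $D$ classes with the following property: within each class, the left hand side at $y(M,C)$ is a function of $M$ plus a function of $C$. The pairs that violate the inequality then form one triangle per class. We call these triangles its *pieces*. Robust inequalities have order 1.

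**Proposition 4.3.** *Suppose that all inequalities of a $q$-certificate of size $L$ for the bound $\kappa$ have order at most $D$. Then $P$ has a derivation from $\mathcal R$ of length at most $(4hD)^{q+1+\log L}$.*

*Proof:* Consider first an inequality implied on $Z$ by $q$ others, and let $W$ be one of its pieces. The common refinement of the $q$ partitions has at most $D^q$ classes. Over each class, $W$ is covered by $q$ pieces of the premises, so Proposition 4.2(a) applies. The parts can then be merged one at a time, because the restriction of $W$ to any union of classes is a triangle. Thus all pieces of the conclusion are derived in at most $A=(4hD)^{q+1}$ steps.

Put $B=2hD$, and consider a subtree with $l$ listed inequalities. We claim that $P$ has a derivation of length at most $A\,l\,B^{\log l}$ from $\mathcal R$ and the pieces of the inequalities available on entering the subtree. These include its own branching inequality.

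At a leaf, derive the pieces of the listed inequalities in order. The last inequality has the single piece $P$.

At an inner node, first derive the pieces of its $l_0$ inequalities. Let its two subtrees have sizes $l_1\ge l_2$ and branching inequalities $H_1$ and $H_2$. No point of $Z$ violates both, so the pieces of $H_1$ are disjoint from those of $H_2$. Apply Proposition 4.2(b) to the derivation for the second subtree. This derives all pieces of $H_1$, without using $H_2$, in at most $B\cdot A\,l_2B^{\log l_2}$ steps. Then append the derivation for the first subtree. Since $l_2\le l/2$, the total length is at most $A(l_0+l_1+l_2)B^{\log l}$, which proves the claim.

At the root, all nonempty available pieces belong to $\mathcal R$. Finally, $A\,L\,B^{\log L}=(4hD)^{q+1+\log L}$. □

### 4.2. The length of a derivation

We use the robust sunflower theorem of [1], with the improved bound of [22] and [2].

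**Theorem 4.4.** *There is a constant $\beta$ with the following property. Let $0<\gamma,\varepsilon\le1/2$ and $r\ge\beta\gamma^{-1}\log(k/\varepsilon)$. Let $\mathcal S$ be a family of more than $r^k$ sets of size $k$, and let $C$ contain each element independently with probability $\gamma$. Then there is a set $K$ with $|K|<k$ such that, with probability at least $1-\varepsilon$, some $S\in\mathcal S$ satisfies $K\subseteq S\subseteq K\cup C$.*

Let $\eta\le1$ be a small positive constant, put $w=\lfloor\eta\Delta\rfloor$, and assume $w\ge1$. Then $\kappa\ge\sqrt n$ and $w\le n^{1/3}$. We set
$$\gamma=\frac{\kappa}{4n},\qquad\varepsilon=n^{-8w},\qquad r=\frac\beta\gamma\log\frac{4w}\varepsilon,\qquad\rho=6wr^2.$$
We have $\rho=O(w^3\gamma^{-2}\log^2n)=O(\eta^3n)$, and we fix $\eta$ so that $\rho\le n/8$.

From now on, a random set $C$ contains each vertex independently with probability $\gamma$. We say that $C$ *covers* a matching if it contains an endpoint of each of its edges. The colouring argument in the next proof is taken from [3].

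**Proposition 4.5.** *Let $1\le j\le2w$, and let $\mathcal T$ be a family of more than $\rho^j$ matchings with $j$ edges. Then some member of $\mathcal T$ has a proper subset $t_0$ such that*
$$\Pr[\,C\text{ covers }t_0\text{ but no member of }\mathcal T\text{ containing }t_0\,]\le\varepsilon.$$

*Proof:* Colour the vertices uniformly and independently with $j$ colours. Call a member of $\mathcal T$ *regular* if its edges are monochromatic and have distinct colours. This happens with probability $j!/j^{2j}\ge(3j)^{-j}$. So some colouring has more than $r^{2j}$ regular members.

A regular member is determined by its vertex set. Apply Theorem 4.4 to these vertex sets, which have size $2j$, and obtain $K$. All regular members whose vertex set contains $K$ have the same edges inside $K$, namely the pairs of equal colour. Let $t_0$ be this set of edges. It has fewer than $j$ elements.

With probability at least $1-\varepsilon$, the set $C$ contains all vertices outside $K$ of one of these members. If $C$ also covers $t_0$, it covers that member. □

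**Proposition 4.6.** *Every derivation of $P$ from $\mathcal R$ has length greater than $2^w$.*

*Proof:* Suppose that $T_1,\dots,T_s$ is such a derivation with $s\le2^w$, and write $T_i=\{f_i>g_i\}$. We proceed in four steps.

*Step 1: deleting sets.* We go through the stages $i=1,\dots,s$ and delete members of $\mathcal C$. In stage $i$ we process all matchings $t$ with at most $2w$ edges, in order of decreasing size.

When $t$ is processed, let $\varphi_i(t)\in\mathbb R\cup\{+\infty\}$ be the supremum of the numbers $\theta$ such that
$$\Pr[\,C\text{ is a surviving member of }\mathcal C,\ C\text{ covers }t,\ g_i(C)<\theta\,]\le\varepsilon.$$
We then delete the survivors that cover $t$ and have $g_i(C)<\varphi_i(t)$. Their total probability is at most $\varepsilon$. From then on,
$$\text{every survivor }C\text{ that covers }t\text{ has }g_i(C)\ge\varphi_i(t).\tag{7}$$
Each stage processes at most $(n^2+1)^{2w}\le n^{5w}$ matchings. So all the deleted sets together have probability at most $2^wn^{5w}\varepsilon\le n^{-2w}$.

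*Step 2: choosing a perfect matching.* Call $t$ *critical for $i$* if $\varphi_i(t)>\varphi_i(t')$ for every proper subset $t'$ of $t$. We claim that, for $1\le j\le2w$, at most $\rho^j$ matchings of size $j$ are critical for $i$.

Otherwise, apply Proposition 4.5 to these matchings and obtain $t_0$. Let $\theta$ be the least value of $\varphi_i$ on those that contain $t_0$. By criticality, $\theta>\varphi_i(t_0)$. They are all processed before $t_0$. By (7), a set that survives until $t_0$ is processed and has $g_i(C)<\theta$ covers none of them. Hence such sets that also cover $t_0$ have probability at most $\varepsilon$. This gives $\varphi_i(t_0)\ge\theta$, a contradiction.

A uniformly random perfect matching contains a given matching of size $j\le2w$ with probability $(n-j)!/n!\le(2/n)^j$. Since
$$2^w\sum_{j>w}(2\rho/n)^j\le2^w\sum_{j>w}4^{-j}<1,$$
some $M\in\mathcal M$ contains no critical matching of size greater than $w$, for any $i$. We fix this $M$.

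*Step 3: following the derivation.* We show by induction that for each $i$ there is $t_i\subseteq M$, with $|t_i|\le w$, such that $(M,C)\notin T_i$ whenever $C$ survives stage $i$ and covers $t_i$. For a member $R_e$ of $\mathcal R$, the matching $M\cap\{e\}$ has this property for every $C$.

The triangle $T_i$ lies in the union of two sets that already have such matchings. Let $t$ be the union of these two matchings, so that $|t|\le2w$. When $t$ is processed in stage $i$, every survivor that covers $t$ has $g_i(C)\ge f_i(M)$. Therefore $\varphi_i(t)\ge f_i(M)$.

Choose a minimal $t_i\subseteq t$ with $\varphi_i(t_i)\ge f_i(M)$. It is critical for $i$, so $|t_i|\le w$. By (7) it has the required property.

*Step 4: the contradiction.* Since $T_s=P$, no final survivor covers $t_s$. A random $C$ covers $t_s$ with probability at least $\gamma^w\ge n^{-w}$.

The expected size of $C$ is $\kappa/2$, so the Chernoff bound gives $\Pr[C\notin\mathcal C]\le\exp(-\kappa/6)$. Thus $C$ fails to be a final survivor with probability at most $n^{-2w}+\exp(-\sqrt n/6)$. As $w\le n^{1/3}$, this is less than $n^{-w}$ for large $n$, a contradiction. □

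*Proof of Theorem 2.1 (c):* Consider a certificate whose inequalities have order at most $D$. If $w\ge1$, Propositions 4.3 and 4.6 give $(q+1+\log L)\log(4hD)>w$. If $w=0$, then $\Delta$ is bounded by a constant. In both cases
$$(q+\log L)\log(nD)=\Omega(\Delta).\tag{8}$$
For a robust certificate we take $D=1$. □

## 5. Extensions

### 5.1. The graphs on which robustness is a restriction

Let $G$ be a space-time graph in which every arc lies on a schedule. A *crossing* is a node that has at least two paths from the source and at least two paths to the sink.

**Theorem 5.1.** *If $G$ has no crossing, every inequality on the schedule variables of ships with graph $G$ is robust. If $G$ has a crossing, parts (a) and (c) of Theorem 2.1 hold for a fleet in which every ship has graph $G$, with some arc variables fixed at zero.*

*Proof:* Suppose that $G$ has no crossing. The case of a single schedule is trivial. Otherwise, on any schedule take the first arc $(u,v)$ whose head has two paths from the source. There is only one path from the source to $u$, and only one from $v$ to the sink. So this arc belongs to no other schedule. Every schedule variable is therefore an arc variable.

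Now suppose that $G$ has a crossing. Then there is a path, possibly of length zero, from a node $u$ with two entering arcs to a node $u'$ with two leaving arcs. Join the source to the tails of the two entering arcs within one arborescence. Join the heads of the two leaving arcs to the sink in the same way. By acyclicity, the resulting subgraph has exactly four schedules. They are determined by the arc entering $u$ and the arc leaving $u'$.

Fix all other arcs at zero. The two choices act as switches, and all arc flows are affine functions of them. Every ship of $I_n$ can thus be realized on $G$. A ship with one switch leaves the second choice out of all rows. □

### 5.2. Expanded space-time graphs

A common way to make more cuts robust is to attach a state to each partial schedule. The state may record the load, as in [19], or the memory of some cuts, as in [18]. We now show that this does not remove the exponential gap.

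Consider ships that pass all switches of the first group before those of the second, and write a schedule accordingly as $s=(s',s'')$. An inequality has *memory at most $\mu$* if, for each ship, its coefficients have the form
$$\alpha_s=\alpha'(s')+\alpha''(\lambda(s'),s''),$$
where $\lambda$ takes at most $\mu$ values.

Suppose, for example, that each partial schedule determines a state, and that each ship has at most $\mu$ states between the two groups. Every inequality that is linear on the arcs of the expanded graphs then has memory at most $\mu$. Our definition also lets the states change from one inequality to the next. It counts states before any dominance test.

**Theorem 5.2.** *There are instances with $O(1)$ ships, $\Theta(n^2)$ switches and rows, and optimum $n$, such that:*

*a) $O(n^2)$ subset-row cuts raise the master value from $1$ to $n$, and the pricing problem with these cuts can be solved in linear time;*

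*b) every $q$-certificate for the bound $\kappa$ whose inequalities have memory at most $\mu$ satisfies $(q+\log L)\log(n\mu)=\Omega(\Delta)$.*

*Proof:* Colour the ships of $I'_n$ so that ships in a common row or a common gadget get different colours. Each ship conflicts with $O(1)$ others, so a constant number $k$ of colours suffices. Merge each colour class into one ship, placing the switches of the first group first. The Arc Formulation is unchanged.

A merged ship meets the rows of a gadget through at most one original ship. Its coefficient in the cut of that gadget is therefore the coefficient of that original ship. Taking marginals turns any solution of the new master with cuts into one for $I'_n$ of the same cost. Hence its value is $n$.

The reduced cost of a merged schedule is a sum of terms that depend on disjoint sets of at most four switches. These terms can be minimized separately, which proves (a).

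For (b), classify the matchings $M$ by the $k$ values of $\lambda$ that they determine. This shows that an inequality of memory at most $\mu$ has order at most $\mu^k$. Now apply (8). □

For fixed $q$, a proof of optimality must therefore have size or memory at least $2^{n^{1/6-o(1)}}$. The pricing method in (a) avoids this bound because it does not build schedules in time order.

## 6. An Application to Vehicle Routing

An instance of the Capacitated Vehicle Routing Problem consists of an undirected graph with edge costs, a depot, customer demands, and $K$ identical vehicles of capacity $Q$. A route is an elementary cycle through the depot with total demand at most $Q$. The master gives total weight $K$ to the routes, and weight 1 to those through each customer. Robust inequalities are written on the edge variables $z$, summed over all vehicles.

An *edge $q$-certificate* is defined as in Definition 2.1, with inequalities on $z$ and with two changes:

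- every inequality on $z$ that is valid for the master is available from the start;
- $Z$ is the set of all integer vectors that satisfy the degree equations, with no bounds imposed.

Split cuts are still covered by $q=2$. So are the rounded capacity inequalities. Indeed, for a customer set $S$ of demand $d(S)$, the master implies $z(\delta(S))\ge2d(S)/Q$, and the left hand side is even on $Z$.

**Theorem 6.1.** *There are instances on non-complete graphs with $\Theta(n^2)$ customers, edge costs in $\{0,1\}$, polynomially bounded demands and $O(1)$ customers per route, such that:*

*a) $O(n^2)$ subset-row cuts raise the master value from $1$ to the optimum $n$;*

*b) every edge $q$-certificate for the bound $\kappa$ satisfies $q+\log(nL)=\Omega(\Delta/\log n)$.*

*Proof:* We start from $I'_n$. We turn each inequality row into an equation by adding the literal of a new one-switch *slack ship*. We then add dummy switches, which lie in no row, so that every ship has four switches. Number the ships $1,\dots,K$, and let the constant $k\ge1$ bound the number of rows that contain a literal.

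*Step 1: the graph.* Each row becomes a *shared* customer. A *station* is a path of three *private* customers, whose ends are called its entry and its exit. A *link* is an edge from the exit of one station to the entry of another.

Each ship has five stations $A_0,\dots,A_4$. The depot is adjacent to the entry of $A_0$ and to the exit of $A_4$. The $i$-th switch of the ship has its own stations $B_0,\dots,B_k$, and its two literals are represented by the two sequences of links
$$A_{i-1}\to B_0\to\dots\to B_k\to A_i,\qquad A_{i-1}\to B_k\to\dots\to B_0\to A_i.$$
For each row that contains a literal, we subdivide a different inner link of its sequence by the shared customer of that row. The cost of the literal is put on the first link. All other edges have cost zero.

Consider a route whose private customers are exactly those of one ship. It traverses every station completely, because the middle customer has degree two. A shared customer offers it at most one link, because a row has at most one literal per ship. Starting from $A_0$, the route therefore follows links forwards. It must visit all of $B_0,\dots,B_k$ before $A_i$, so it follows one of the two sequences throughout. Such routes are thus exactly the schedules of the ship.

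*Step 2: the demands.* Every ship has the same constant number $b$ of private customers. Put $H=8b^2K^2$. Let $\omega_j=1$ for $j<b$, and $\omega_b=1-b$. The $j$-th private customer of ship $\sigma$ gets the weight
$$H^{b+2}+H^{j+1}+\omega_j(H\sigma+\sigma^2).$$
The total weight $W$ of a ship does not depend on $\sigma$.

We claim that the private sets of the ships are the only sets of weight $W$. Each weight differs from $H^{b+2}$ by at most $2H^{b+1}$, so a set of weight $W$ has exactly $b$ elements. Write the difference between its weight and $W$ as a polynomial in $H$. All coefficients are smaller than $H$ in absolute value, so they all vanish. Hence the set has one customer for each $j$, say from ship $\sigma_j$, and
$$\sum_{j<b}(\sigma_j-\sigma_b)=0,\qquad\sum_{j<b}(\sigma_j^2-\sigma_b^2)=0.$$
It follows that $\sum_{j<b}(\sigma_j-\sigma_b)^2=0$, which proves the claim.

Shared customers get demand 1, and private customers get $4k+1$ times their weight. We set $Q=(4k+1)W+4k$. Every schedule is then a feasible route. Every feasible route has private weight at most $W$, and hence at most $b$ private customers. Shared customers are pairwise nonadjacent, so the route has $O(1)$ customers.

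The total private weight is $KW$. In any solution of the master, every route used must therefore have private weight exactly $W$, and so be a schedule. Thus the master coincides with that of the ships. Slack ships have coefficient zero in the subset-row cuts, and (a) follows from Theorem 2.1(b).

*Step 3: the certificates.* Given a switch vector $y$ of $I'_n$, set the dummy switches to zero, and set each slack switch to the slack of its row, even if this is negative. Give the edges of each sequence the value of its literal. Give the edges inside stations and at the depot the value 1. This defines an affine map $z=\Phi(y)$ with integer coefficients, which preserves the cost.

If $y$ is binary and satisfies the equality rows, then $\Phi(y)$ is integer and satisfies the degree equations. Substituting $\Phi(y)$ for $z$ therefore preserves all inferences and branchings of an edge certificate.

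If $y$ belongs to the linear relaxation of $I'_n$, then $\Phi(y)$ comes from a solution of the routing master. So each inequality valid for that master becomes valid for the relaxation of $I'_n$. By linear programming duality, it can be derived from the rows in $O(n^2)$ steps with two premises each.

We obtain a robust $q$-certificate for $I'_n$ of size $O(n^2qL)$, and (b) follows from Theorem 2.1(c). □
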